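# The Trade-off Between Compression and Byzantine Robustness in Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much gradient compression is compatible with Byzantine failures. Workers communicate through arbitrary $\delta$-approximate compressors, and in every round an $\alpha$ fraction of them, which may change from round to round, send arbitrary messages. Ghosh et al. [1] proved convergence when $\delta$ exceeds roughly $8\alpha$ and read this condition as a trade-off. We show that the trade-off is real, and that it is governed by the ratio $\alpha^2/\delta$. If $\delta>(\alpha/(1-\alpha))^2$, a linear-time rule keeps the $O(1/T)$ rate of gradient descent on smooth non-convex losses. For smaller $\delta$, the best possible slowdown with linear error feedback is $\exp(\Theta(\alpha^2/\delta))$, up to polynomial factors and for $\alpha$ bounded away from $1/2$. The lower bound allows any computation at the central machine and holds for a perfectly conditioned quadratic. The matching algorithm rests on a dimension-free centerpoint lemma. Without feedback, the ratio $\alpha^2/\delta$ enters the exponent of the convergence rate itself. The trade-off disappears if, in addition to feedback, each message carries the norm of the uncompressed vector. Finally, for compressors that are $\delta$-approximate only in expectation, the exact threshold is $\delta=\alpha/(1-\alpha)$.

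## I. Introduction

Large models are commonly trained by many worker machines that report gradients to a central machine. The reports are compressed to save bandwidth. Some of them are also wrong, because of faulty hardware or malicious participants. These two difficulties interact: heavy compression lets honest reports of the same gradient point in very different directions, and a forged report can hide among them.

Ghosh, Maity, Kadhe, Mazumdar and Ramchandran [1] studied this interaction for $\delta$-approximate compressors, which satisfy $\|\mathcal Q(x)-x\|^2\le(1-\delta)\|x\|^2$. They analyzed three methods. In the first, a worker sends its compressed gradient together with the gradient's norm (their Option I). In the second, it sends the compressed gradient alone (Option II). The third uses error feedback. Without feedback their guarantees require $\delta$ to be at least a constant multiple of the Byzantine fraction $\alpha$. With feedback their error bound contains a term of order $\alpha^2(1-\delta)/\delta$ that does not decrease with more data. No lower bound relating $\delta$ and $\alpha$ was given.

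Later methods avoid such conditions by accumulating a separate gradient estimate for each worker [10], [11]. They assume that the Byzantine set never changes, since one forged message corrupts the stored estimate. The methods of [1] keep no record of individual workers at the central machine. This suits transient faults, and federated systems in which the participants differ in every round. It leaves a basic question open: *when faults are transient, is there an inherent limit to compression, and can error feedback remove it?*

**Our Contributions:** Let $K$ denote the order of the number of rounds that plain gradient descent needs to reach the target accuracy.

1. *Above the threshold.* If $\delta>(\alpha/(1-\alpha))^2$, averaging the normalized messages converges at the rate of gradient descent (Theorem 1). For $\alpha=0.05$ this requires $\delta>0.0028$, while Theorem 2 of [1] requires $\delta>0.36$. When $1/\alpha$ is an integer, no aggregation rule can guarantee a descent direction for smaller $\delta$ (Proposition 1).
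2. *Without feedback.* If $\delta\le c\alpha^2$, every protocol in which workers send compressed gradients needs $K^{\Omega(\alpha^2/\delta)}$ rounds, even for convex losses (Theorem 2).
3. *With error feedback.* This is our main result. For every $\delta>0$ and every $\alpha$ bounded away from $1/2$, there is a protocol that uses $K\exp(O(\alpha^2/\delta))$ rounds, up to polynomial factors that do not involve the dimension (Theorem 3). No linear feedback scheme improves the exponent by more than a constant factor (Theorem 4).
4. *Norms and randomization.* With feedback and one norm per message, $O(K/\delta)$ rounds suffice for all $\alpha<1/2$ (Proposition 2). If the compressor is $\delta$-approximate only in expectation, the threshold is exactly $\delta=\alpha/(1-\alpha)$ (Theorem 5).

Thus both devices considered in [1], error feedback and norm information, yield exponential savings once $\delta\ll\alpha^2$.

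The main technical difficulty is in Theorem 3. Below the threshold, the messages of a round may be consistent with gradients that surround the origin. We show that the central machine can nevertheless choose an offset at which every possible set of replies contradicts an $\alpha\, e^{-O(\alpha^2/\delta)}$ share of its hypotheses. The offset is a rescaled mode of a smoothed sum of about $1/\alpha$ independent hypotheses. Summing before smoothing is what produces the factor $\alpha^2$.

**Organization:** Sections II and III describe the model. Section IV treats the regime above the threshold. Sections V and VI treat protocols without and with feedback, and Section VII covers the two variants. Proofs are in the Appendix.

### A. Related Work

*a) Gradient Compression:* The class of $\delta$-approximate compressors and the analysis of error feedback come from [4], [5]. EF21 [6] compresses the difference between the gradient and a running estimate. Huang et al. [7] prove fault-free lower bounds for worst-case compressors, and these are linear in $1/\delta$.

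*b) Byzantine Robust Optimization:* Robust aggregation for gradient descent was developed in [2], [3] and combined with compression in [1], [8]–[11], [14]. In particular, Byz-EF21 [10] handles every $\delta>0$ against a fixed Byzantine set. Moving faults go back to [13], and were studied for uncompressed learning in [12]. Privacy and communication constraints are known to amplify manipulation by polynomial factors [15], [16]. We know of no earlier super-polynomial lower bound in terms of the compression factor.

Some of our tools have precedents. Normalized averaging appears without compression in [18], and the computation behind Theorem 1 is essentially the one in Minsker's analysis of the geometric median [17]. Theorem 5(a) resembles centered clipping [20], and Theorem 5(b) parallels the breakdown argument of [19] for heterogeneous data. Our centerpoint lemma is related to the no-dimension theorems of [21] and to Eldan's use of Gaussian tilts to control covariance [22]. The weighting of hypotheses follows [23], [24].

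*c) Notation:* We write $C,c,c_0$ for positive universal constants and $\|\cdot\|$ for the Euclidean norm. For $y\neq0$ let $\hat y=y/\|y\|$, and let $\hat 0=0$. The closed ball with center $z$ and radius $r$ is $B(z,r)$.

## II. Problem Formulation

There are $m$ workers, each holding $n$ independent samples from a common distribution. Worker $i$ has empirical loss $F_i$. The population loss $F:\mathbb R^d\to\mathbb R$ has an $L_F$-Lipschitz gradient and need not be convex. We are given $w_0$ and a bound $\Delta\ge F(w_0)-\inf F$. The goal is an *$\varepsilon$-stationary point*, meaning a point $w$ with $\|\nabla F(w)\|\le\varepsilon$. We set
$$K=1+L_F\Delta/\varepsilon^2 .$$

**Assumption 1.** For every worker $i$ and every point $w$ at which gradients are requested, $\|\nabla F_i(w)-\nabla F(w)\|\le\epsilon_1$.

For Lipschitz, sub-exponential partial derivatives, this holds with high probability on any given ball with $\epsilon_1=\tilde O(d/\sqrt n)$, provided $n\ge d$ [1, Lemma 3]. The radius enters only logarithmically, and our iterates stay in a ball whose radius is known in advance. Our lower bounds have $\epsilon_1=0$.

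In each round the central machine broadcasts without error, and each worker returns one message.

**Assumption 2 (Transient faults).** Let $0<\alpha<1/2$. After each broadcast, the adversary selects at most $\alpha m$ workers to be Byzantine in that round. Their messages are arbitrary and may depend on all data and all honest messages. Afterwards, such a worker continues as though the forged message had been the output of its compressor.

## III. Compression at Worker Machines

**Definition 1.** A compressor is *$\delta$-approximate* if its output $y$ on input $x$ always satisfies
$$\|y-x\|^2\le(1-\delta)\|x\|^2. \tag{1}$$
It may be randomized, and it may vary with the worker and the history. A protocol is required to work for all such compressors.

To speak of lower bounds we must say what workers may compress. Otherwise a worker could encode its entire data set in the magnitude of a single input.

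**Definition 2.** A protocol is *linear* if in every round each honest worker $i$ sends the compression of
$$\sum_{l}\lambda_l\nabla F_i(w_l)-h. \tag{2}$$
The finitely many scalars $\lambda_l$, the points $w_l$ and the offset $h$ may be arbitrary functions of $i$, of all earlier messages and of shared randomness. A protocol is *feedback-free* if in every round the central machine broadcasts one point $w$ and the workers compress $\nabla F_i(w)$. In both cases the central machine is unrestricted.

Option II of [1] is feedback-free. Classical error feedback [1], [5] is linear, since its input is a scaled sum of past and present gradients minus the sum of past messages. EF21 [6] and its momentum variants are linear as well.

**Lemma 1.** *If $y$ and $x$ satisfy (1) and $\|x-p\|\le\epsilon_1$, then $\langle\hat y,p\rangle\ge\sqrt\delta\,\|p\|-2\epsilon_1$.*

*Proof.* By (1), $2\langle y,x\rangle\ge\|y\|^2+\delta\|x\|^2\ge2\sqrt\delta\|y\|\|x\|$, and $y=0$ forces $x=0$. Hence $\langle\hat y,x\rangle\ge\sqrt\delta\|x\|$. Replacing $x$ by $p$ changes each side by at most $\epsilon_1$. ∎

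## IV. Normalized Compressed Gradient Descent

The central machine uses only the directions of the messages.

> **Algorithm 1.** For $t=0,\dots,T-1$:
> 1. The central machine broadcasts $w_t$.
> 2. Each honest worker $i$ sends $y_i=\mathcal Q(\nabla F_i(w_t))$.
> 3. The central machine sets $w_{t+1}=w_t-\frac\gamma m\sum_{i=1}^m\hat y_i$.

### A. Main Results

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and $\delta>(\alpha/(1-\alpha))^2$, so that $\rho=(1-\alpha)\sqrt\delta-\alpha$ is positive. With $\gamma=\sqrt{2\Delta/(L_FT)}$, Algorithm 1 satisfies*
$$\frac1T\sum_{t<T}\|\nabla F(w_t)\|\le\frac1\rho\left(\sqrt{\frac{2L_F\Delta}{T}}+2\epsilon_1\right).$$

**Proposition 1.** *Let $k\ge1/\alpha$ be an integer dividing $m$, let $d\ge k-1$, and let $\delta\le1/(k-1)^2$. Even when $\epsilon_1=0$, no function of one round of compressed gradients has positive inner product with every nonzero gradient that could have produced them.*

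**Remark 1.** For $\alpha=1/k$ the conditions on $\delta$ in the two statements are exact complements.

**Remark 2 (Statistical error).** For fixed $\delta<1$ and $\alpha$, the squared gradient norm reaches order $\epsilon_1^2=\tilde O(d^2/n)$. This is the order of the compression term in [1]. When $\delta$ is close to $1$ and $\alpha$ is small, the bound of [1] is better, because it gains from averaging.

## V. Distributed Learning without Feedback

Proposition 1 concerns a single round. A central machine could still hope to resolve the ambiguity by exploring and remembering. We show that this is very expensive.

### A. Main Results

**Theorem 2.** *Let $\delta\le c_0\alpha^2$, $m\ge\alpha/\delta$ and $K_0\ge C\alpha^{-8}$. There are a family of convex losses in dimension $d\le\alpha/\delta$, with $\epsilon_1=0$, and an accuracy $\varepsilon$ with $K\le K_0$, for which the following holds. If a feedback-free protocol with $T$ rounds finds an $\varepsilon$-stationary point with probability at least $1/2$, for every loss in the family and every adversary, then*
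$$T+1\ge\tfrac12K_0^{\,c\alpha^2/\delta}.$$
*This is true for a fixed collection of deterministic $\delta$-approximate compressors that is known to the protocol.*

**Remark 3.** The compressors in the proof are sparsifiers. Each one keeps a single prescribed coordinate when a simple test permits, and otherwise keeps everything.

## VI. Distributed Learning with Error Feedback

We now let the workers compress $\nabla F_i(w)-h$ for an offset $h$ chosen by the central machine. The workers need no memory. The algorithm uses a subroutine $\mathrm{Halve}(w,z,R)$. Given $\|z-\nabla F(w)\|\le R$, it returns $z'$ with $\|z'-\nabla F(w)\|\le R/2$.

> **Algorithm 2.**
> 1. Let $J\ge0$ be the least integer with $2^J\varepsilon/4\ge\sqrt{2L_F\Delta}$. Set $w=w_0$ and $z=0$.
> 2. For $j=J,\dots,1$, set $z\leftarrow\mathrm{Halve}(w,z,2^j\varepsilon/4)$.
> 3. While $\|z\|>3\varepsilon/4$, set $w\leftarrow w-\frac{\varepsilon}{4L_F}\hat z$ and then $z\leftarrow\mathrm{Halve}(w,z,\varepsilon/2)$.
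> 4. Output $w$.

The subroutine first builds a list of offsets, one of which is close to the gradient. It then holds a tournament among them. It is specified in Appendix C.

### A. Main Results

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1]$, $\theta=1-2\alpha$ and $\varepsilon\ge112\,\epsilon_1/\sqrt\delta$. Algorithm 2 is a deterministic linear protocol that outputs an $\varepsilon$-stationary point within*
$$CK\left(\frac{\ln(2m)}{\alpha\theta\delta}\right)^2\exp\left(\frac{C\alpha^2}{\theta\delta}\right)$$
*rounds.*

The factor $1/\alpha$ is harmless, because Theorem 1 applies when $\alpha\le\sqrt\delta/4$.

**Theorem 4.** *Let $\delta\le c_0\alpha^2$. There is a dimension $d\le\alpha/\delta$ with the following property. For every linear protocol with $T$ rounds, there are a vector $\chi\in\mathbb R^d$, $\delta$-approximate compressors and an adversary such that, for*
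$$F_i(w)=F(w)=\tfrac12\|w-\chi\|^2,\qquad w_0=0,$$
*the output $w$ satisfies $\|\nabla F(w)\|^2\le\frac18\|\nabla F(w_0)\|^2$ with probability at most*
$$(mT+1)\,e^{-c\alpha^2/\delta}+Te^{-\alpha m/6}.$$
*In particular, if $m\ge\alpha/\delta$, success with probability $1/2$ requires $T+1\ge e^{c\alpha^2/\delta}/(4m)$.*

**Remark 4 (Optimality).** The instance in Theorem 4 has $K=5$. Let $\alpha$ be bounded away from $1/2$, and let $m\ge\alpha/\delta$ be polynomial in $1/\delta$. Then the smallest factor $S$ such that some linear protocol always finishes in $SK$ rounds is $\exp(\Theta(\alpha^2/\delta))$, up to a polynomial in $1/\delta$.

**Remark 5 (Value of feedback).** By Theorems 2 and 3, feedback turns a loss in the exponent of $K$ into a factor independent of $K$. By Theorem 4, it does not move the scale $\delta\approx\alpha^2$ at which the loss begins.

**Remark 6 (Scope).** Theorem 4 limits what can be guaranteed from (1) alone, and its compressors depend on $\chi$. It does not apply to schemes that exploit the structure of a particular compressor or send uncompressed rounds. Transience of the faults is also essential. With a fixed Byzantine set, compressing residuals for $O(\delta^{-1}\log(1/\zeta))$ rounds delivers every honest gradient with relative error $\zeta$. On the other hand, the adversary in the proof picks its workers at random. Theorem 3 counts rounds only, and its central machine is not computationally efficient.

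## VII. Norm Information and Randomized Compressors

Suppose first that a worker also reports the norm of the vector it compressed, as in Option I of [1]. Unlike [1], we let Byzantine workers forge both parts of the message.

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, norms are reported, and $\varepsilon\ge64\,\epsilon_1/\sqrt\delta$. For every $\delta\in(0,1]$, Halve can be implemented so that Algorithm 2 outputs an $\varepsilon$-stationary point in $O(K/\delta)$ expected rounds.*

Together with Theorem 4, this shows that one scalar per message can save exponentially many rounds.

Next we drop the norms and weaken (1) to $\mathbb E\|y-x\|^2\le(1-\delta)\|x\|^2$. We assume that, given the past and the current Byzantine set, this bound holds and the honest compressors act independently. A trade-off that is linear in $\alpha$, like the one in [1], is then the correct one.

**Theorem 5.** *Suppose Assumptions 1 and 2 hold and the compressors are $\delta$-approximate in expectation.*

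*(a) Let $\delta>\alpha/(1-\alpha)$, $\rho_1=(1-\alpha)\delta-\alpha$ and $\varepsilon\ge64\,\epsilon_1/\rho_1$. There is a linear protocol with $T=O(K/\rho_1^2)$ rounds that outputs an $\varepsilon$-stationary point with probability at least $1-Te^{-m\rho_1^2/128}$.*

*(b) Let $\delta<\alpha/(1-\alpha)$, so that $a=\delta/(1+\delta)<\alpha$. There is a fixed compressor such that, on one of the two losses $F_i(w)=F(w)=\frac12(w\mp1)^2$, any linear protocol with $T$ rounds finds a $\frac12$-stationary point with probability at most $\frac12+Te^{-2m(\alpha-a)^2}$.*

## VIII. Conclusion and Future Work

Under transient Byzantine faults, the cost of generic $\delta$-approximate compression is controlled by $\alpha^2/\delta$. With linear error feedback, the optimal slowdown is exponential in this ratio. Three questions remain open. We do not know the exact one-round threshold when $1/\alpha$ is not an integer. We have no dimension-free upper bound to match Theorem 2. Finally, we have not optimized the statistical error, whose dependence on $d$ is inherited from Assumption 1.

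## Appendix

### A. Proofs of Theorem 1 and Proposition 1

Let $g_t=\nabla F(w_t)$, and let $u_t$ be the average of the normalized messages. Lemma 1 applies to each honest message, and each Byzantine message has $\langle\hat y_i,g_t\rangle\ge-\|g_t\|$. Hence $\langle u_t,g_t\rangle\ge\rho\|g_t\|-2\epsilon_1$. Since $\|u_t\|\le1$, smoothness gives
$$F(w_{t+1})\le F(w_t)-\gamma\big(\rho\|g_t\|-2\epsilon_1\big)+\tfrac12L_F\gamma^2 .$$
Summing over $t$ and dividing by $\gamma\rho T$ proves Theorem 1.

For Proposition 1, let $g_1,\dots,g_k$ be unit vectors forming a regular simplex. Then $\sum_jg_j=0$, and $\langle g_j,g_l\rangle=-1/(k-1)$ for $j\ne l$. Divide the workers into $k$ equal groups, and let group $j$ send $y_j=-g_j/(k-1)$. For $j\ne l$,
$$\|y_j-g_l\|^2=1-(k-1)^{-2}\le1-\delta .$$
So for every $l$ these messages can arise from the gradient $g_l$, with group $l$ Byzantine. No vector has positive inner product with all of $g_1,\dots,g_k$. ∎

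### B. Proof of Theorem 2

Set
$$k=\lceil4/\alpha\rceil,\qquad q=\left\lfloor\frac1{3k^2\delta}\right\rfloor,\qquad d=kq,\qquad \tau=\frac{2k}{\sqrt{K_0}} .$$
For suitable $c_0$ and $C$ we have $q\ge1$, $q=\Omega(\alpha^2/\delta)$, $d\le\alpha/\delta\le m$ and $K_0\ge(4ek^2)^4$.

*The losses.* Define the convex function $\phi$ by $\phi(0)=0$ and $\phi'(x)=\min\{1,\max\{-1/k,\,x/\tau\}\}$. For $\xi\in[0,1]^d$, let
$$F_i(w)=F(w)=\min_{s\in\mathbb R}\sum_{l=1}^d\phi(w_l-\xi_l-s).$$
The minimum exists because $\phi$ is coercive. The function $F$ is convex and nonnegative, and $F(\xi)=0$. For a minimizing $s$, put $g_l=\phi'(w_l-\xi_l-s)$. Optimality of $s$ gives $\sum_lg_l=0$. Keeping $s$ fixed gives
$$F(w+v)\le F(w)+\langle g,v\rangle+\|v\|^2/(2\tau).$$
Together with convexity, this shows that $\nabla F(w)=g$ and that $\nabla F$ is $(1/\tau)$-Lipschitz.

Take $w_0=0$, $L_F=1/\tau$, $\Delta=d/(2\tau)$ and $\varepsilon=\sqrt d/(2k)$. Then $K=1+K_0/2\le K_0$.

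*Typical gradients.* Call $w$ *exceptional* if some interval of length $2\tau$ contains $q+1$ of the numbers $w_l-\xi_l$. Let $\xi$ be uniform on $[0,1]^d$ and fix $w$. We take a union bound over the index of the smallest such number and over the other $q$ indices. Using $d\le k^q\le K_0^{q/8}$, we obtain
$$\Pr(w\text{ is exceptional})\le d\binom dq(2\tau)^q\le d\left(\frac{4ek^2}{\sqrt{K_0}}\right)^q\le K_0^{-q/8}. \tag{3}$$

Suppose $w$ is not exceptional. Then at most $q$ coordinates of $g$ lie strictly between $-1/k$ and $1$. Since $\sum_lg_l=0$, at most $d/k=q$ coordinates equal $1$. Thus all but at most $2q$ coordinates equal $-1/k$, and
$$\varepsilon^2<\frac{d-2q}{k^2}\le\|g\|^2\le2q+\frac d{k^2}\le3q. \tag{4}$$

*Compressors and adversary.* Assign a coordinate $l(i)$ to each worker, so that each coordinate has at most $\lceil m/d\rceil\le2m/d$ workers. Let
$$\mathcal Q_i(x)=-e_{l(i)}/k\quad\text{if }x_{l(i)}=-1/k\text{ and }\delta\|x\|^2\le1/k^2,$$
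and let $\mathcal Q_i(x)=x$ otherwise. These compressors satisfy (1) and do not depend on $\xi$.

At a point that is not exceptional, the adversary selects the workers with $g_{l(i)}\ne-1/k$. There are at most $2q\cdot2m/d\le\alpha m$ of them, and each sends $-e_{l(i)}/k$. By (4), $\delta\|g\|^2\le1/k^2$, so each honest worker also sends $-e_{l(i)}/k$. At exceptional points the adversary does nothing.

*Conclusion.* Run the protocol on these constant replies. Its $T$ queries and its output are then independent of $\xi$. If none of these $T+1$ points is exceptional, the real run is identical, and it fails by (4). By (3), the success probability averaged over $\xi$ is at most $(T+1)K_0^{-q/8}$. ∎

### C. Proof of Theorem 3

**Lemma 2.** *If every call to Halve is correct, Algorithm 2 outputs an $\varepsilon$-stationary point after $O(K)$ calls. Every call has $R\ge\varepsilon/2$.*

*Proof.* Smoothness gives $\|\nabla F(w_0)\|\le\sqrt{2L_F\Delta}$. So Step 2 makes $J=O(1+\log K)$ legitimate calls and ends with $\|z-\nabla F(w)\|\le\varepsilon/4$. Each move in Step 3 changes the gradient by at most $\varepsilon/4$, and the next call restores this invariant.

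Before a move, $\langle\nabla F(w),\hat z\rangle\ge\|z\|-\varepsilon/4\ge\varepsilon/2$. The move therefore decreases $F$ by at least $\varepsilon^2/(8L_F)-\varepsilon^2/(32L_F)$, so there are at most $11L_F\Delta/\varepsilon^2$ moves. At termination, $\|\nabla F(w)\|\le\|z\|+\varepsilon/4\le\varepsilon$. ∎

The next lemma is the geometric core of the argument. Its proof is deferred to Appendix D.

**Lemma 3 (Centerpoint lemma).** *Let $0<\beta<1$, $\theta=1-\beta$ and $\kappa>0$. Let $\pi$ be a finitely supported probability measure on a Euclidean ball of radius $R$. There is a point $h$ in the convex hull of its support with the following property. For every nonempty finite family $(v_i)_{i\in I}$ of vectors of norm at most $1$, the set*
$$\big\{z:\ \langle v_i,z-h\rangle<\kappa\ \text{ for more than }\beta|I|\text{ indices }i\big\} \tag{5}$$
*has $\pi$-measure at least*
$$\eta=\frac{\beta\theta}2\exp\left(-\frac{256\,\beta^2R^2}{\theta\kappa^2}\right).$$

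Consider a call $\mathrm{Halve}(w,z_0,R)$, and write $g=\nabla F(w)$. Set
$$\beta=2\alpha,\qquad r=\frac R{14},\qquad\kappa=\frac{\sqrt\delta\,r}4,\qquad N=\left\lfloor\frac{2R^2\ln(2m)}{\kappa^2\eta}\right\rfloor+1 .$$
To *query* an offset $h$ means to spend one round in which the workers compress $\nabla F_i(w)-h$. Since $R\ge\varepsilon/2$, we have $r\ge4\epsilon_1/\sqrt\delta$. Lemma 1 then gives
$$\|g-h\|\ge r\quad\Longrightarrow\quad\langle\hat y_i,g-h\rangle\ge2\kappa\ \text{ for every honest }i. \tag{6}$$

*Learners.* A *learner* is attached to a ball $D$ of radius at most $R$. It stores a finite collection of weighted points of $D$, initially the center of $D$ with weight $1$. Its *proposal* $h\in D$ is the point that Lemma 3 provides for the normalized weights.

The learner can be given a *cut*, which is a family $(v_i)_{i\in I}$ of between $1$ and $m$ vectors of norm at most $1$. It then removes every stored point $z$ that lies in the set (5). In place of $z$ it stores the projections onto $D$ of the points $z+\kappa v_i$ for $i\in I$. Each of them receives $1/(2m)$ times the weight of $z$.

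A cut is *valid* if $\langle v_i,g-h\rangle\ge2\kappa$ for all but at most $\beta|I|$ indices, where $h$ is the current proposal.

**Lemma 4.** *If $g\in D$, the first $N$ cuts given to the learner cannot all be valid.*

*Proof.* By Lemma 3, each cut removes at least an $\eta$ share of the total weight. At most half of the removed weight is put back. After $N$ cuts the total weight is therefore at most $e^{-N\eta/2}$.

Suppose a valid cut removes $z$. Then some index $i$ satisfies both $\langle v_i,z-h\rangle<\kappa$ and $\langle v_i,g-h\rangle\ge2\kappa$. For this index $\langle v_i,g-z\rangle>\kappa$, and so
$$\|g-z-\kappa v_i\|^2\le\|g-z\|^2-\kappa^2 .$$
Projection onto $D$ does not increase the distance to $g$.

If all $N$ cuts are valid, start at the center of $D$ and pass to such a successor whenever the current point is removed. This happens at most $R^2/\kappa^2$ times. Hence some stored point has weight at least $(2m)^{-R^2/\kappa^2}$. This exceeds $e^{-N\eta/2}$, a contradiction. ∎

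*Phase 1: a list.* Start a learner on $B(z_0,R)$. Repeat the following $N$ times: query its proposal, and give it all $m$ normalized messages as a cut. Let $c_1,\dots,c_N$ be the proposals queried.

If all of them were at distance at least $r$ from $g$, every cut would be valid by (6). This contradicts Lemma 4. Hence $g\in B(c_{j^*},r)$ for some $j^*$.

*Phase 2: a tournament.* Start a new learner on each ball $B(c_j,r)$. A learner is *active* until it has received $N$ cuts. While there are active learners $j$ and $l$ with $\|c_j-c_l\|>6r$, do the following.

1. Let $h_j,h_l$ be their proposals, and query $h=(h_j+h_l)/2$.
2. Let $I=\{i:\langle\hat y_i,h_j-h\rangle\le0\}$. Since $h_l-h=-(h_j-h)$, we can ensure $|I|\ge m/2$ by exchanging $j$ and $l$ if necessary.
3. Give the cut $(\hat y_i)_{i\in I}$ to learner $j$.

When the loop ends, return the center of any active learner. Each round gives one cut to an active learner, so this phase takes at most $N^2$ rounds.

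We claim that every cut given to learner $j^*$ is valid. Suppose $j=j^*$ in Step 3. Each proposal lies within $r$ of its center, so $h$ lies within $r$ of $(c_j+c_l)/2$. Therefore
$$\|g-h\|\ge\tfrac12\|c_j-c_l\|-2r\ge r .$$
By (6), every honest $i\in I$ satisfies
$$\langle\hat y_i,g-h_j\rangle=\langle\hat y_i,g-h\rangle-\langle\hat y_i,h_j-h\rangle\ge2\kappa .$$
At most $\alpha m\le\beta|I|$ indices in $I$ are Byzantine, which proves the claim.

By Lemma 4, learner $j^*$ is still active at the end. The returned center is thus within $6r$ of $c_{j^*}$, and within $7r=R/2$ of $g$.

The call uses at most $N+N^2$ rounds. Since $R/\kappa=56/\sqrt\delta$,
$$N\le\frac{C\ln(2m)}{\alpha\theta\delta}\exp\left(\frac{C\alpha^2}{\theta\delta}\right).$$
Lemma 2 completes the proof. ∎

### D. Proof of Lemma 3

Let $M=\max\{1,\lfloor1/(2\beta)\rfloor\}$, so that $M\ge1/(4\beta)$. Let $s^2=\theta M^2\kappa^2/16$. Take independent samples $X_1,X_2,\dots$ from $\pi$, put $S_j=X_1+\dots+X_j$ with $S_0=0$, and define
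$$Z_j=\max_{x\in\mathbb R^d}\ \mathbb E\exp\left(-\frac{\|S_j-x\|^2}{2s^2}\right). \tag{7}$$
The maximum exists because the function is continuous, positive and vanishes at infinity. Clearly $Z_j\le1$.

*Choice of $j$.* Since $\mathbb E\|S_M-\mathbb ES_M\|^2\le MR^2$, Jensen's inequality gives $Z_M\ge\exp(-MR^2/(2s^2))$. There are at least $M/2$ indices with $M/2<j\le M$, and the product of $Z_{j-1}/Z_j$ over them is at most $1/Z_M$. So one of these indices satisfies
$$\frac{Z_{j-1}}{Z_j}\le e^{R^2/s^2}\le\exp\left(\frac{256\,\beta^2R^2}{\theta\kappa^2}\right). \tag{8}$$
Fix this $j$ and a maximizer $x$ in (7), and set $h=x/j$.

*The tilted law.* Let $P'$ be the law of $(X_1,\dots,X_j)$ reweighted by $Z_j^{-1}\exp(-\|S_j-x\|^2/(2s^2))$. It is exchangeable, and we write $\pi'$ for the law of $X_1$ under it. Conditioning on $X_1=z$ gives
$$\pi'(z)=\frac{\pi(z)}{Z_j}\,\mathbb E\exp\left(-\frac{\|S_{j-1}-(x-z)\|^2}{2s^2}\right)\le\frac{Z_{j-1}}{Z_j}\,\pi(z). \tag{9}$$

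At the maximizer $x$, the gradient of the function in (7) vanishes and its Hessian is negative semidefinite. These two conditions read
$$\mathbb E'S_j=x,\qquad\mathbb E'\big[(S_j-x)(S_j-x)^\top\big]\preceq s^2\,\mathrm{Id}.$$
The first shows that $h=\mathbb E'X_1$ lies in the convex hull of the support of $\pi$.

*Depth of $h$.* Let $\|v\|\le1$. If $\langle v,X_l-h\rangle\ge\kappa$ for all $l\le j$, then $\langle v,S_j-x\rangle\ge j\kappa$. By Chebyshev's inequality, this event has $P'$-probability at most $s^2/(j\kappa)^2\le\theta/4$. A union bound and exchangeability give
$$\pi'\big\{z:\langle v,z-h\rangle<\kappa\big\}\ge\frac{1-\theta/4}M\ge\beta+\frac{\beta\theta}2. \tag{10}$$
To check the last inequality, first let $\beta\le1/2$. Then $1/M\ge2\beta$, so the middle term is at least $3\beta/2$. If $\beta>1/2$, then $M=1$ and the middle term equals $\beta+3\theta/4$.

*Conclusion.* Let $\varphi(z)\in[0,1]$ be the fraction of indices $i\in I$ with $\langle v_i,z-h\rangle<\kappa$. Averaging (10) over $i$ gives $\mathbb E_{\pi'}\varphi\ge\beta+\beta\theta/2$. Hence $\pi'(\varphi>\beta)\ge\beta\theta/2$. By (8) and (9), $\pi(\varphi>\beta)\ge\eta$. ∎

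### E. Proof of Theorem 4

Set
$$k=\lceil32/\alpha\rceil,\qquad q=\left\lfloor\frac1{144k^2\delta}\right\rfloor,\qquad d=kq .$$
For suitable $c_0$ we have $q\ge1$, $q=\Omega(\alpha^2/\delta)$ and $d\le\alpha/\delta$.

Divide the coordinates into $q$ blocks of size $k$. Let $\chi\in\{0,1\}^d$ have exactly one $1$ in each block, placed uniformly and independently. For a vector $u$ and a set $S$ of coordinates, write $u(S)=\sum_{l\in S}u_l$. If $|S|\le d/16$, then $\chi(S)$ is a sum of independent Bernoulli variables with total mean at most $q/16$. The Chernoff bound gives
$$\Pr\big(\chi(S)>q/8\big)\le e^{-q/48}. \tag{11}$$

The following lemma provides, for every offset, a reply that does not depend on $\chi$ and is usually a legitimate compression.

**Lemma 5.** *For every $u\in\mathbb R^d$ there is a finitely supported distribution $P_u$ on $\mathbb R^d$ with the following property. With probability at least $1-e^{-q/48}$ over $\chi$, the set*
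$$V_{u,\chi}=\big\{y:\|y-(\chi-u)\|^2\le(1-\delta)\|\chi-u\|^2\big\}$$
*satisfies $P_u(V_{u,\chi})\ge1-\alpha/2$.*

*Proof.* Put $p=\chi-u$. Suppose a unit vector $v$ and a number $a>0$ satisfy $\langle v,p\rangle\ge a$ and $\delta\|p\|^2\le a^2$. Then $av\in V_{u,\chi}$, because $\|av-p\|^2\le\|p\|^2-a^2$. We let $P_u$ be the law of $av$, where $a$ and $v$ are chosen from $u$ alone as follows.

If $\|u\|\ge2\sqrt q$, take $v=-\hat u$ and $a=\|u\|/2$. Then $\langle v,p\rangle\ge\|u\|-\sqrt q\ge a$ and $\|p\|\le3a$. This suffices since $\delta\le1/9$.

Otherwise $\|p\|\le3\sqrt q$. Take $a=1/(4k)$, so that $\delta\|p\|^2\le a^2$, and let $S=\{l:u_l\ge a\}$. There are three cases.

1. *$|S|\ge d/16$.* Take $v=-e_l$ with $l$ uniform in $S$. Then $\langle v,p\rangle=u_l\ge a$ unless $\chi_l=1$. For every $\chi$, the latter has probability at most $q/|S|\le16/k\le\alpha/2$.
2. *$|S|<d/16$ and $u(S)\le q/4$.* Then $\sum_lu_l\le q/4+da=q/2$. Take $v=\mathbf 1/\sqrt d$. Since $\sum_l\chi_l=q$, we have $\langle v,p\rangle\ge q/(2\sqrt d)\ge a$.
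3. *$|S|<d/16$ and $u(S)>q/4$.* Take $v=-\mathbf 1_S/\sqrt{|S|}$. Outside the event in (11), we have $\langle v,p\rangle\ge(q/8)/\sqrt{|S|}\ge q/(2\sqrt d)\ge a$. ∎

Call $u$ *exceptional for $\chi$* if $P_u(V_{u,\chi})<1-\alpha/2$.

*The ideal run.* Since $\nabla F_i(w)=w-\chi$, an input of the form (2) is of one of two kinds. Either it does not depend on $\chi$, or it equals $\lambda(\chi-u)$ with $\lambda\neq0$. In the second case, $\lambda$ and $u$ are determined by the worker's index, the earlier messages and the shared randomness.

In the ideal run, inputs of the first kind are delivered exactly. For an input of the second kind, the message is $\lambda y$ for a fresh sample $y\sim P_u$. The ideal run is independent of $\chi$.

*The real run.* In each round the adversary marks every worker independently with probability $\alpha/2$. If at most $\alpha m$ workers are marked, they are Byzantine in that round. Otherwise no worker is.

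Inputs of the first kind, and inputs whose $u$ is exceptional for $\chi$, are delivered exactly. For any other input the message is $\lambda y$, where $y$ is drawn from
$$P_u(\,\cdot\mid V_{u,\chi})\quad\text{by an honest compressor,}$$
$$\frac{P_u-(1-\alpha/2)\,P_u(\,\cdot\mid V_{u,\chi})}{\alpha/2}\quad\text{by a Byzantine worker.}$$
The second expression is a probability distribution because $P_u(V_{u,\chi})\ge1-\alpha/2$. Every honest output satisfies (1), and Assumption 2 holds.

*Comparison.* The mixture of the two distributions with weights $1-\alpha/2$ and $\alpha/2$ is exactly $P_u$. So the two runs can be coupled to agree until an exceptional $u$ occurs or more than $\alpha m$ workers are marked in a round.

The ideal run has at most $mT$ values of $u$, all independent of $\chi$. By Lemma 5, one of them is exceptional with probability at most $mTe^{-q/48}$. By the Chernoff bound, some round has too many marks with probability at most $Te^{-\alpha m/6}$.

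It remains to bound the probability that the ideal output $w$ satisfies $\|w-\chi\|^2\le q/8$. Fix $w$, and suppose some vector $\chi'$ in the support of $\chi$ has this property. Any $\chi$ with the same property has $\|\chi-\chi'\|^2\le q/2$, so it agrees with $\chi'$ in at least $3q/4$ blocks. By (11), applied to the set of nonzero coordinates of $\chi'$, this has probability at most $e^{-q/48}$.

Since $\|\nabla F(w_0)\|^2=q$, the success probability averaged over $\chi$ is at most $(mT+1)e^{-q/48}+Te^{-\alpha m/6}$. The same bound therefore holds for some fixed $\chi$. ∎

### F. Proof of Proposition 2

We implement $\mathrm{Halve}(w,z,R)$. Let $g=\nabla F(w)$, $a=\sqrt\delta R/16$ and $\Lambda=R^2/a$. Since $R\ge\varepsilon/2$, we have $\epsilon_1\le a/2$. When an offset $h$ is queried, the median of the reported norms is within $\epsilon_1$ of $\|g-h\|$. Repeat the following two rounds.

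1. Query $z$. If the median norm is at most $3R/8$, return $z$. Otherwise pick a uniformly random message and normalize it to obtain $v$. If $v=0$, start again.
2. Query $z-\Lambda v$. If the median norm is at least $\Lambda+2a$, set $z\leftarrow z+av$.

A returned point is within $3R/8+\epsilon_1\le R/2$ of $g$.

Let $b=\langle v,g-z\rangle$. As long as $\|g-z\|\le R$,
$$\Lambda+b\le\|g-z+\Lambda v\|\le\Lambda+b+\frac{R^2}{2\Lambda}=\Lambda+b+\frac a2 .$$
So the median in Step 2 is within $a$ of $\Lambda+b$. An update therefore has $b\ge a$, and it decreases $\|g-z\|^2$ by at least $a^2$. There are at most $256/\delta$ updates.

If Step 1 does not return, then $\|g-z\|\ge R/4$. With probability at least $1/2$ the chosen message is honest. Lemma 1 then gives $b\ge4a-2\epsilon_1\ge3a$, and an update occurs. A call thus takes $O(1/\delta)$ expected rounds, and Lemma 2 applies. ∎

### G. Proof of Theorem 5

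*(a)* Suppose $p=\nabla F(w)-z$ satisfies $\|p\|\le R$, where $R\ge\varepsilon/4$. Then $\epsilon_1\le\rho_1R/16$. Let $t=R+\epsilon_1\le2R$, and define
$$\psi(y)=y\,\max\{0,\,2-\|y\|/t\}.$$
Then $\|\psi(y)\|\le t$ and $\|\psi(y)-2y\|\le\|y\|^2/t$. Consequently, for $\|x\|\le t$,
$$\langle\psi(y),x\rangle\ge2\langle y,x\rangle-\|y\|^2=\|x\|^2-\|y-x\|^2 .$$

Query $z$, and let $u=\frac1m\sum_i\psi(y_i)$. An honest input $x$ has $\|x-p\|\le\epsilon_1$, so
$$\mathbb E\langle\psi(y_i),p\rangle\ge\delta\|x\|^2-t\epsilon_1\ge\delta\|p\|^2-4R\epsilon_1 .$$
A Byzantine message has $\langle\psi(y_i),p\rangle\ge-R^2-R\epsilon_1$.

The honest terms are independent and lie in $[-2R^2,2R^2]$. By Hoeffding's inequality, their sum falls below its mean by more than $m\rho_1R^2/4$ with probability at most $e^{-m\rho_1^2/128}$. Outside this event,
$$\langle u,p\rangle\ge(1-\alpha)\delta\|p\|^2-(\alpha+\rho_1/2)R^2 .$$
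Set $z\leftarrow z+\gamma u$ with $\gamma=\rho_1/8$. Then
$$\|p-\gamma u\|^2\le\big(1-2\gamma(1-\alpha)\delta\big)\|p\|^2+\big(2\gamma\alpha+\gamma\rho_1+4\gamma^2\big)R^2\le\left(1-\frac{\rho_1^2}{16}\right)R^2 .$$
Repeating with the reduced radius implements Halve in $O(1/\rho_1^2)$ rounds, and all radii used are at least $\varepsilon/4$. Lemma 2 and a union bound over the rounds finish the proof.

*(b)* Let $\mathcal Q(x)=x$ with probability $\delta$, and $\mathcal Q(x)=0$ otherwise. Given the earlier messages, let $x^+$ and $x^-$ be a worker's inputs under the two losses.

The adversary marks each worker independently with probability $a$. A marked worker sends the input that belongs to the other loss. Since $(1-a)\delta=a$, under either loss the message equals $x^+$, $x^-$ or $0$ with probabilities $a$, $a$ and $1-2a$. The output then has the same law under both losses. No point is $\frac12$-stationary for both, so under one of them the success probability is at most $1/2$.

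To respect Assumption 2, the adversary abstains in any round with more than $\alpha m$ marks. By Hoeffding's inequality, this changes the run with probability at most $Te^{-2m(\alpha-a)^2}$. ∎
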